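# Average Constraint Violation Bounds Are Undecidable for Finite Impulse Response Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers linear systems with bounded disturbances whose state may violate a polyhedral constraint for at most a fraction $\alpha$ of the time. Adaptive predictive controllers can enforce such a bound online for every disturbance sequence. We ask whether the bound can be verified offline for a given linear closed loop. For a scalar finite impulse response (FIR) filter with integer coefficients and one output threshold, the case $\alpha=0$ is an $\ell_1$-norm test. We prove that the problem is undecidable for every sufficiently small rational $\alpha>0$. With two decoupled filters, it is undecidable for every rational $\alpha\in(0,1)$. Both results cover the asymptotic and the all-time bound, at a fixed but very large order that depends on $\alpha$. We also construct an integer filter whose worst-case violation rate is transcendental. For deadbeat systems with rational data, the worst-case rate can nevertheless be computed to any accuracy, although doing so is NP-hard.

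## 1. Introduction

Robust model predictive control (MPC) keeps the state in a constraint set for all admissible disturbances. Where occasional violations are acceptable, as in building climate control, a cheaper specification limits only their frequency.

Several controllers have been designed for this specification. Korda et al. (2012) relax the constraints according to the past violations, using a sequence of invariant sets. Oldewurtel et al. (2013) and Fleming and Cannon (2017) adapt the constraint tightening online. The disturbance-adaptive MPC (DAD-MPC) of Shi and Jones (2025) combines a violation counter with a robust invariance safeguard. It guarantees an asymptotic or a robust bound on the violation rate for every disturbance sequence in a given polytope.

The safeguard is sufficient for these guarantees, but it is not always needed. This suggests a question: *can one determine whether a given controller already meets the bounds without it?* The simplest case is a deadbeat linear feedback, for which each constrained output is an FIR filter of the disturbance.

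Undecidability is known for richer dynamics. Examples are stability of saturated linear systems (Blondel et al., 2001) and of linear MPC (Löfberg, 2026), and reachability with nonconvex input sets (Fijalkow et al., 2019). Termination of linear constraint loops was recently shown to be undecidable over the integers and decidable over the reals (arXiv:2612.41275; arXiv:2612.11770). The joint spectral radius can be approximated, but its threshold problem is undecidable (Blondel and Tsitsiklis, 2000), and periodic products need not attain it (Bousch and Mairesse, 2002).

The closest results on counting visits concern linear systems without inputs. Kelmendi (2023) shows that the frequency of visits to a half-space can be approximated and can be irrational, and leaves its exact comparison with a rational number open in general. Karimov et al. (2024) show that it is undecidable whether some orbit from a semialgebraic set visits a hyperplane a given number of times.

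All of these dynamics have unbounded memory. An FIR filter forgets its input after finitely many steps, so its reachability and safety problems reduce to linear programs. In this paper, we show that an average violation bound makes even this class undecidable. The contributions are as follows.

- Verifying either bound is undecidable for one scalar FIR filter with one threshold, for each sufficiently small rational $\alpha>0$.
- For two decoupled filters, verification is decidable at $\alpha=0$ and undecidable at every rational $\alpha\in(0,1)$.
- The worst-case violation rate of an integer filter can be transcendental. No periodic disturbance then attains it.
- The rate of a rational deadbeat system can be approximated with an explicit error bound. For FIR filters, detecting an excess of $1/q$ over $\alpha$, with $q$ in unary, is an NP-complete promise problem.

The main step represents a whole system of switched linear inequalities by one convolution inequality. Merging many translation-invariant conditions into one has a precedent in tiling theory (Greenfeld and Tao, 2024).

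**Notation:** $z(s)$ is the $s$-th entry of a vector $z$. $\mathbb N$ and $\mathbb N_+$ are the non-negative and positive integers, and $\mathbb N_i^j=\{i,\dots,j\}$. Sums and differences of sets are taken elementwise. The residue $o \bmod P$ lies in $\mathbb N_0^{P-1}$.

## 2. Problem Statement

Consider a linear plant under a fixed linear feedback, with closed loop

$$x_{t+1}=Ax_t+w_t,\qquad x_0=\mathbf 0,\qquad w_t\in\mathbb W. \tag{1}$$

The constraint set is $\mathcal X=\{x\mid F_xx\le f_x\}$. Let $v_t=1$ if $x_t\notin\mathcal X$, and $v_t=0$ otherwise.

**Assumption 1.** The set $\mathbb W$ is a nonempty polytope, all data are rational, and $A^n=\mathbf 0$ for a given $n\in\mathbb N_+$.

We use the two bounds of Shi and Jones (2025). The asymptotic bound is

$$\limsup_{t\to\infty}\frac1t\sum_{i=1}^t v_i\le\alpha, \tag{2}$$

where the upper limit is used because the limit need not exist. The robust bound is

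$$\frac1t\sum_{i=1}^t v_i\le\alpha,\qquad\forall t\in\mathbb N_+. \tag{3}$$

A system *satisfies* a bound if the bound holds for every disturbance sequence. Clearly (3) implies (2). The *worst-case violation rate* $\alpha^*$ is the supremum of the left side of (2) over all disturbance sequences. Thus (2) is satisfied if and only if $\alpha^*\le\alpha$.

A *filter of order $n$* is a pair $(h,\theta)\in\mathbb Q^n\times\mathbb Q$, with

$$y_t=\sum_{k=1}^n h_kd_{t-k},\qquad |d_t|\le1,\qquad v_t=1\iff y_t>\theta, \tag{4}$$

and $d_t=0$ for $t<0$. This is system (1) with $A$ the upper shift matrix, $\mathbb W=\{hd\mid |d|\le1\}$ and $\mathcal X=\{x\mid x(1)\le\theta\}$. Multiplying $(h,\theta)$ by a common denominator does not change $v_t$, so every filter can be taken to have integer data.

For $\alpha=0$, each bound for (4) is equivalent to $\|h\|_1\le\theta$. More generally, under Assumption 1 the reachable set is constant from time $n$ on. The case $\alpha=0$ is therefore decided by finitely many linear programs.

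## 3. Undecidability of Average Violation Bounds

Section 3.1 states the main result and the two tools used to prove it. Section 3.2 constructs a filter from a system of switched linear inequalities, and Section 3.3 bounds its violations. Section 3.4 applies the construction to the Post correspondence problem.

### 3.1 Main result

**Theorem 1.** The following holds.

I. There is a constant $\alpha^\circ>0$ with the following property. For every rational $\alpha\in(0,\alpha^\circ]$ there is an order $n$ such that it is undecidable whether a given integer filter of order $n$ satisfies (2). The same holds for (3).

II. For every rational $\alpha\in(0,1)$, the same conclusion holds for systems of two integer filters with separate inputs, where $v_t=1$ if either output exceeds its threshold.

III. There is an integer filter with $\alpha^*=(m+\log_63)/P$ for some $m,P\in\mathbb N_+$. This rate is transcendental, and no eventually periodic disturbance attains it.

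The proof uses Lemma 2 and Proposition 3. The first relates $\alpha^*$ to finite horizons. Let $M_T$ be the maximum of $\sum_{t=n}^{n+T-1}v_t$ over all disturbance sequences.

**Lemma 2.** Under Assumption 1, for every $T\in\mathbb N_+$,

$$\frac{M_T}{T+n}\le\alpha^*\le\frac{M_T}{T}. \tag{5}$$

The two bounds differ by at most $n/(T+n)$.

*Proof.* For $t\ge n$ we have $x_t=\sum_{k=1}^nA^{k-1}w_{t-k}$. Hence any $T$ consecutive times from $n$ on contain at most $M_T$ violations, which gives the upper bound. Repeating a maximizing block $w_0,\dots,w_{T+n-1}$ periodically gives the lower bound. The last claim follows from $M_T\le T$. ∎

The second tool needs a definition. A *mode system* has a dimension $p$ and finitely many modes. Each mode $a$ has a reward $c_a\in\mathbb N$ and a finite list $\mathcal F_a$ of rational affine functions $f(z,z')$. Each function must be positive somewhere on the cube $[0,1]^p\times[0,1]^p$.

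A *path of length $k$* consists of states $z_0,\dots,z_k\in[0,1]^p$ and modes $a_1,\dots,a_k$ such that

$$f(z_{l-1},z_l)>0,\qquad\forall f\in\mathcal F_{a_l},\ l\in\mathbb N_1^k.$$

Its *reward* is $\sum_l c_{a_l}$. The initial state is free.

**Proposition 3.** Let a mode system and $C\in\mathbb N$ be given. There are $m,\rho,P_0\in\mathbb N_+$, depending only on $C$, $p$ and the numbers $c_a$ and $|\mathcal F_a|$, such that the following holds. For every integer $P\ge P_0$, one can compute a filter of order $n=4P$ with two properties.

I. Suppose there is a path of length $k$ and reward $G$. Then some disturbance causes at least $mk+G$ violations within $kP$ consecutive times after time $n$. These violations occur at residues in $\mathbb N_1^\rho$ modulo $P$.

II. Let $\beta\ge0$ be real. If every path of every length $k$ has reward at most $\beta k+C$, then the filter satisfies (3) with $\alpha=(m+\beta)/P$.

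### 3.2 Filter construction

Algorithm 1 builds the filter. One step of a path corresponds to $P$ time steps. Within them, each inequality of the active mode is tested at several designated times.

---

**Algorithm 1. From a mode system to a filter**

**Input:** a mode system, $C$, and an integer $P\ge P_0$, with $P_0$ as in step 3.

1) Add one coordinate, and let $p$ denote the new dimension. Add the inequalities $z'(p)>1/3$ and $z'(p)<2/3$ to every mode. Then replace every mode by two identical copies.

2) Set $\kappa=C+\max_ac_a+2$ and $m=\kappa\max_a|\mathcal F_a|$. Give the modes disjoint label sets $I_a$ with $|I_a|=m+c_a$. Let each label $i\in I_a$ carry a function $f_i\in\mathcal F_a$, so that every member of $\mathcal F_a$ is carried by at least $\kappa$ labels. Scale each $f_i$ so that its maximum on the cube is $1$. Let $\lambda_{i,s}$ and $\lambda'_{i,s}$ be the coefficients of $z(s)$ and $z'(s)$ in $f_i$.

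3) Choose positive integers $e_i$, one per label, such that $e_i+e_j+e_k$ determines the multiset $\{i,j,k\}$. Set
$$E_a=\{e_i\mid i\in I_a\},\qquad E=\bigcup_aE_a,\qquad \rho=\max E,\qquad P_0=8(m+p)\rho,$$
$$\mathcal D=\bigcup_a(E_a-E_a)\ \cup\ (P+E-E)\ \cup\ (-P+E-E).$$

4) Define taps $g_o$, $o\in\mathbb Z$, as follows. All other taps are zero.
   - *Marker tap:* $g_0=2$.
   - *Guard taps:* $g_o=-2$ if $|o|\le3P/2$, $o\notin\mathcal D$ and $o\bmod P\notin(\rho,P/2)$.
   - *Data taps of label $i$:* $g_{3\rho s-e_i}=\lambda'_{i,s}$ and $g_{3\rho s-e_i-P}=\lambda_{i,s}$ for $s\in\mathbb N_1^p$.

**Output:** $h_k=g_{2P-k}$ for $k\in\mathbb N_1^{4P}$, and $\theta=\|h\|_1-2$.

---

Step 1 does not change the possible lengths and rewards of paths. Every new path projects to an old one. Every old path lifts to a new one whose consecutive modes differ: set the new coordinate to $1/2$ and alternate between the copies. Step 1 also ensures that $m\ge2\kappa\ge2C+4$.

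In step 3 the numbers are chosen greedily. With $N$ labels, a new number $e$ must avoid the equations

$$e+e_i+e_j=e_k+e_l+e_r,\qquad 2e+e_i=e_k+e_l+e_r,\qquad 3e=e_k+e_l+e_r,$$

where the indices range over earlier labels. These exclude at most $3N^5$ values, so $\rho\le3N^5+1$. Sums of two elements of $E$ also determine their summands. Consequently,

$$\text{a nonzero difference }e_i-e_j\text{ determines }(i,j). \tag{6}$$

The definitions in step 4 do not conflict. The data offsets are distinct and have residues in $(\rho,P/2)$, and $0\in\mathcal D$.

For the analysis, put $\omega_t=(1+d_t)/2\in[0,1]$ and

$$\delta(g,\omega)=\max(g,0)-g\omega,\qquad \Delta(t)=\sum_o\delta(g_o,\omega_{t+o}).$$

Each term is non-negative. It equals $g(1-\omega)$ if $g\ge0$ and $|g|\omega$ if $g<0$. Direct computation gives $\Delta(t)=(\|h\|_1-y_{t+2P})/2$, so

$$v_{t+2P}=1\iff\Delta(t)<1. \tag{7}$$

We call $t$ an *event* if $\Delta(t)<1$, and say that the tap $g_o$ *reads* position $t+o$ at time $t$. The scaling in step 2 gives

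$$1-f_i(z,z')=\sum_{s=1}^p\Big[\delta(\lambda_{i,s},z(s))+\delta(\lambda'_{i,s},z'(s))\Big]. \tag{8}$$

### 3.3 Violation bounds for the filter

Part II of Proposition 3 must cover all disturbances, including those that encode no path. Lemmas 4–6 show that such disturbances gain nothing. The first recovers a set from its differences.

**Lemma 4.** Let $S\subset\mathbb Z$ be nonempty with $S-S\subseteq E-E$. Then $S\subseteq\tau+E$ or $S\subseteq\tau-E$ for some $\tau\in\mathbb Z$. If $|S|\ge3$, both $\tau$ and the sign are unique.

*Proof.* The case $|S|=1$ is trivial. Otherwise fix $t_0\in S$, and write every other $t\in S$ as $t_0+e_i-e_j$ with $i\ne j$. Suppose two such points have pairs $(i,j)$ and $(i',j')$. Their difference equals some $e_k-e_l$, so

$$\{i,j',l\}=\{j,i',k\}$$

as multisets. If $i\ne i'$ and $j\ne j'$, both $i$ and $j'$ would have to be matched with the single entry $k$. Hence any two pairs agree in their first or their second entry.

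If two pairs have different first entries, they share a second entry, and every other pair must share it too. Thus all pairs have a common second entry $j$ or a common first entry $i$. In the first case $S\subseteq(t_0-e_j)+E$, and in the second $S\subseteq(t_0+e_i)-E$.

By (6), two different translates of $E$, or of $-E$, share at most one point. Each point of $(\tau+E)\cap(\tau'-E)$ gives an ordered representation $\tau'-\tau=e_i+e_j$, and there are at most two of these. This proves uniqueness. ∎

Now fix a disturbance and a finite nonempty set $V$ of events. For $\tau\in\mathbb Z$, define $z[\tau]=(\omega_{\tau+3\rho s})_{s=1}^p$.

**Lemma 5.** The set $V$ splits into *clusters* of diameter less than $\rho$, and events in different clusters are more than $P-\rho$ apart. Call a cluster *full* if it has at least $m-C$ events. Then:

I. Every full cluster is contained in $\tau+E_a$ for a unique *anchor* $\tau$ and a unique mode $a$. Moreover, $f(z[\tau-P],z[\tau])>0$ for all $f\in\mathcal F_a$.

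II. If two consecutive clusters are full, with anchors $\tau<\tau'$, then $\tau'=\tau+P$ or $\tau'-\tau>3P/2-\rho$.

*Proof.* We first show that any two events $t,t'$ satisfy

$$|t'-t|\le3P/2\ \Longrightarrow\ t'-t\in\mathcal D. \tag{9}$$

Suppose not. The set $\mathcal D$ is symmetric, and the residues of $t'-t$ and $t-t'$ cannot both lie in $(\rho,P/2)$. So one of these differences, say $t'-t$, is a guard offset. Then $\Delta(t)\ge2\omega_{t'}$, while the marker tap gives $\Delta(t')\ge2(1-\omega_{t'})$. These cannot both be less than $1$.

By (9), every distance between events is less than $\rho$ or greater than $P-\rho$. Since $P\ge3\rho$, this gives the clusters.

I. Let $S$ be a full cluster, so $|S|\ge4$. By (9), its differences lie in $\bigcup_a(E_a-E_a)$. Lemma 4 gives $S=\tau\pm\{e_i\mid i\in I\}$ for a set of labels $I$, with $\tau$ and the sign unique. By (6), all labels in $I$ belong to one mode $a$. At most $c_a+C\le\kappa-2$ labels of $I_a$ are missing from $I$. Hence every inequality of mode $a$ is carried by at least two labels in $I$.

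Suppose the sign is negative. Choose $i\in I$ carrying $z'(p)>1/3$, and distinct $j_1,j_2\in I$ carrying $z'(p)<2/3$. Then $\lambda'_{i,p}=3/2$ and $\lambda'_{j_r,p}=-3/2$. For $r=1,2$, let $\omega^{(r)}$ be the value of $\omega$ at position

$$\tau+3\rho p-e_i-e_{j_r}.$$

The event $\tau-e_{j_r}$ reads this position through a tap of label $i$. Therefore $\frac32(1-\omega^{(r)})<1$, that is, $\omega^{(r)}>1/3$. The event $\tau-e_i$ reads both positions, through taps of labels $j_1$ and $j_2$. Hence

$$\Delta(\tau-e_i)\ge\tfrac32\big(\omega^{(1)}+\omega^{(2)}\big)>1,$$

a contradiction.

The sign is therefore positive. At the event $\tau+e_i$, the data taps of label $i$ read $z[\tau-P]$ and $z[\tau]$. Dropping the other terms of $\Delta$ and using (8) gives

$$1-f_i(z[\tau-P],z[\tau])\le\Delta(\tau+e_i)<1.$$

As $i$ ranges over $I$, this covers all of $\mathcal F_a$.

II. Let the clusters be $S$ and $S'$, and suppose $\tau'-\tau\le3P/2-\rho$. By (9), $S'-S\subseteq P+E-E$. All differences of $S\cup(S'-P)$ thus lie in $E-E$. By Lemma 4, this union lies in one translate of $E$ or $-E$. Applying the uniqueness statement to $S$ and to $S'-P$ gives $\tau=\tau'-P$. ∎

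**Lemma 6.** Under the hypothesis of Proposition 3.II, with $\alpha=(m+\beta)/P$,

$$|V|\le\alpha\,(\max V-\min V+2P).$$

*Proof.* Give each cluster $S$ that is not full the anchor $\min S-1$. Every cluster with anchor $\tau$ then lies in $\mathbb N_{\tau+1}^{\tau+\rho}$. Define the *span* of a cluster as the distance from its anchor to the next anchor, and as $3P/2$ for the last cluster. Every span is at least $P-2\rho$. The spans sum to at most $\max V-\min V+2P$.

It suffices to divide the clusters into groups, each with at most $\alpha$ times its total span in events. Since $\alpha\ge m/P$, $P\ge4m\rho$ and $m\ge2C+4$, we have

$$\alpha(P-4\rho)\ge m-1,\qquad \alpha(P/2-\rho)\ge C. \tag{10}$$

A *run* is a maximal sequence of consecutive full clusters whose anchors are spaced by exactly $P$. By Lemma 5.I, a run of $k$ clusters defines a path of length $k$. A cluster of mode $a$ has at most $m+c_a$ events. The run therefore has at most $mk+\beta k+C=\alpha kP+C$ events. We use three kinds of group.

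- *A run together with the next cluster, if that cluster is not full.* The group has at most $(\alpha kP+C)+(m-C-1)$ events. Its span is at least $(k-1)P+2(P-2\rho)=kP+P-4\rho$.
- *A run followed by a full cluster or by nothing.* The run has at most $\alpha kP+C$ events. By Lemma 5.II and the definition of the last span, its span is at least $kP+P/2-\rho$.
- *Any remaining cluster.* It is not full, so it has at most $m-1$ events. Its span is at least $P-2\rho$.

In each case (10) gives the required inequality. ∎

We can now prove Proposition 3.

*Proof (of Proposition 3).* I. Take a path whose consecutive modes differ. We make every element of

$$V^\circ=\{lP+e_j\mid l\in\mathbb N_1^k,\ j\in I_{a_l}\}$$

an event, first allowing $\omega$ to be chosen on all of $\mathbb Z$. Set $\omega=1$ on $V^\circ$, and set $z[lP]=z_l$ for $l\in\mathbb N_0^k$.

At time $lP+e_j$, the data taps of a label $i\ne j$ read the positions

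$$(l-b)P+3\rho s+e_j-e_i,\qquad b\in\{0,1\},\ s\in\mathbb N_1^p. \tag{11}$$

Since $0<|e_j-e_i|<\rho$, these differ from the positions already assigned. A position (11) determines $l-b$, $s$ and $e_j-e_i$, and hence $(j,i)$ by (6). The label $j$ belongs to at most one of two consecutive modes, so the position also determines $l$ and $b$.

Each position (11) is therefore read by exactly one data tap at exactly one time in $V^\circ$. Set $\omega=1$ there if that tap is positive, and $\omega=0$ otherwise. The corresponding term of $\Delta$ vanishes. Set $\omega=0$ at all remaining positions.

Now let $t=lP+e_j\in V^\circ$. The marker term of $\Delta(t)$ vanishes. To check the guard terms, suppose $\omega_{t+o}\ne0$ with $|o|\le3P/2$. If $t+o\in V^\circ$, then $o\in\mathcal D$. Otherwise $t+o$ has residue in $(2\rho,(3p+1)\rho)$, so $o$ has residue in $(\rho,P/2)$. In neither case is $o$ a guard offset.

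Only the data terms of label $j$ remain, and (8) gives

$$\Delta(t)=1-f_j(z_{l-1},z_l)<1.$$

Finally, delay $\omega$ by $2P$, so that all positions read at these events are non-negative. The values at negative times can then be reset to $1/2$, as (4) requires. By (7), the violations include the times $V^\circ+4P$, and $|V^\circ|=mk+G$.

II. For $t<0$ we have $\omega_t=1/2$, so the marker term equals $1$ and $t$ is not an event. By (7), the violations up to time $t$ correspond to the events in $[0,t-2P]$. If there are any, Lemma 6 bounds their number by $\alpha t$. ∎

Intuitively, the filter stores nothing for more than $4P$ steps. A disturbance that seeks many violations must keep writing a valid successor of the state it wrote before. It can abandon this computation, but each restart loses at least as many violations as it can gain.

### 3.4 Encoding the Post correspondence problem

An instance of the Post correspondence problem (PCP) is a finite list of word pairs $(\gamma_{a,1},\gamma_{a,2})$. A *solution of length* $\ell\ge1$ is a sequence $a_1,\dots,a_\ell$ with

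$$\gamma_{a_\ell,1}\cdots\gamma_{a_1,1}=\gamma_{a_\ell,2}\cdots\gamma_{a_1,2}.$$

Solvability is undecidable for instances with five pairs (Neary, 2015). After a fixed-length recoding, we may assume that the alphabet is $\{1,2\}$. We may also assume that no pair consists of two empty words, since such instances are trivially solvable. Let $L\ge1$ be the largest word length.

We encode words by numbers, following the classical idea of Paterson (1970). For a word $\gamma$, let

$$\phi_\gamma(\xi)=0.\gamma+10^{-|\gamma|}\xi,\qquad \langle\gamma\rangle=\phi_\gamma(1/2),$$

where $0.\gamma$ is read as a decimal fraction. The maps $\phi_\gamma$ are increasing, and $\phi_\gamma(\langle\gamma'\rangle)=\langle\gamma\gamma'\rangle$. The empty word has value $1/2$, and all other values lie in $[0.1,0.3]$. Distinct words of length at most $J$ have values at least $10^{-J-1}$ apart.

Fix a rational $\beta\in[0,1)$. We define a mode system with state $(\underline\xi_1,\bar\xi_1,\underline\xi_2,\bar\xi_2,\sigma,\zeta)$. Its modes are $(a,b)$, where $a$ is a pair index or the symbol $\star$, and $b\in\{0,1\}$. For a pair index $a$, the inequalities are

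$$\underline\xi_r'<\phi_{\gamma_{a,r}}(\underline\xi_r),\qquad \bar\xi_r'>\phi_{\gamma_{a,r}}(\bar\xi_r)\quad(r=1,2),\qquad \sigma'<10^{-L}\sigma. \tag{12}$$

For $a=\star$, they test the old state and initialize the new one:

$$\begin{gathered}\bar\xi_1-\underline\xi_2<\sigma,\qquad \bar\xi_2-\underline\xi_1<\sigma,\qquad \bar\xi_1<\tfrac12,\\ \underline\xi_r'<\tfrac12<\bar\xi_r'\quad(r=1,2),\qquad \sigma'<\tfrac1{10}.\end{gathered} \tag{13}$$

Every mode also has the inequality

$$\zeta'<\zeta+(\beta-b)/2, \tag{14}$$

which serves to adjust the rate. The reward is $b+1$ if $a=\star$, and $b$ otherwise. Each of these inequalities holds somewhere on the cube.

**Lemma 7.** If the instance has no solution, every path of length $k$ has reward at most $\beta k+3$. If it has a solution of length $\ell$, then for every positive multiple $k$ of $\ell+1$ there is a path of length $k$ with reward $\lfloor\beta k\rfloor+k/(\ell+1)$.

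*Proof.* Suppose a path has two $\star$-steps separated by the pair indices $a_1,\dots,a_\ell$, with $\ell\ge0$. Put $\Gamma_r=\gamma_{a_\ell,r}\cdots\gamma_{a_1,r}$. By induction, the state just before the second $\star$-step satisfies

$$\underline\xi_r<\langle\Gamma_r\rangle<\bar\xi_r,\qquad \sigma<10^{-\ell L-1}.$$

The tests in (13) give $|\langle\Gamma_1\rangle-\langle\Gamma_2\rangle|<10^{-\ell L-1}$ and $\langle\Gamma_1\rangle<1/2$. Hence $\Gamma_1=\Gamma_2$ and $\ell\ge1$, so the instance has a solution.

Without a solution, a path therefore has at most one $\star$-step. Summing (14) gives $\sum_lb_l<\beta k+2$, which proves the first claim.

Conversely, let $a_1,\dots,a_\ell$ be a solution, and put $\Gamma_{r,l}=\gamma_{a_l,r}\cdots\gamma_{a_1,r}$. For $l\in\mathbb N_0^\ell$, define the first five coordinates of state $l$ by

$$\underline\xi_r=\langle\Gamma_{r,l}\rangle-(l+1)\varepsilon,\qquad \bar\xi_r=\langle\Gamma_{r,l}\rangle+(l+1)\varepsilon,\qquad \sigma=10^{-lL-2}\Big(1+\frac1{l+1}\Big), \tag{15}$$

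where $0<2(\ell+1)\varepsilon<10^{-\ell L-2}$. These states lie in the cube. They satisfy (12) because every $\phi_\gamma$ has slope at most $1$. The step from state $\ell$ to state $0$ satisfies (13).

Repeat this cycle for $k$ steps. For the remaining coordinate, take

$$b_l=\lfloor\beta l\rfloor-\lfloor\beta(l-1)\rfloor,\qquad \zeta_l=\tfrac12\big(\beta l-\lfloor\beta l\rfloor+1-l/k\big).$$

Then $\zeta_l\in[0,1]$ and $\zeta_l-\zeta_{l-1}=(\beta-b_l-1/k)/2$, so (14) holds. The reward is as claimed. ∎

We now prove Theorem 1.

*Proof (of Theorem 1).* For I and II, apply Proposition 3 to the above mode system with five pairs and $C=3$. The numbers $m$, $\rho$ and $P_0$ depend neither on the words nor on $\beta$. Lemma 7, Proposition 3 and Lemma 2 give, for every $P\ge P_0$,

$$\begin{aligned}\text{no solution}\ &\Longrightarrow\ \text{(3) is satisfied with }\alpha=\frac{m+\beta}{P},\\ \text{a solution of length }\ell\ &\Longrightarrow\ \alpha^*\ge\frac{m+\beta}{P}+\frac1{(\ell+1)P}.\end{aligned} \tag{16}$$

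I. Put $\alpha^\circ=m/P_0$. Given a rational $\alpha\in(0,\alpha^\circ]$, choose $P=\lceil m/\alpha\rceil$ and $\beta=\alpha P-m\in[0,1)$. By (16), the filter satisfies both bounds if the instance has no solution, and neither bound otherwise. Its order $4P$ depends only on $\alpha$. An algorithm for either bound would thus decide the PCP with five pairs.

II. Take $\beta=0$. Choose $P\ge P_0$ such that $K=\alpha P-m$ is an integer with $1\le K\le P-\rho$. Every sufficiently large multiple of the denominator of $\alpha$ has this property. Add a second filter with its own input $\tilde d=2\tilde\omega-1$, which is violated at time $t+2P$ exactly when

$$2K^2(1-\tilde\omega_t)+\sum_{j=1}^{P-1}\tilde\omega_{t-j}<K-\tfrac12. \tag{17}$$

After padding with zeros, this filter also has order $4P$.

Inequality (17) forces $\tilde\omega_t>1-1/(2K)$, so it fails at negative times. Suppose it held at $K+1$ out of $P$ consecutive times. At the last of these, the sum in (17) would exceed $K-\frac12$, a contradiction. The second filter therefore has at most $Kt/P$ violations up to time $t$. If the instance has no solution, the combined system satisfies (3) with rate $(m+K)/P=\alpha$.

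Now let $\tilde\omega$ be the indicator of the residue classes of $\rho+1,\dots,\rho+K$ modulo $P$. Then (17) holds at all times $t\ge P$ in these classes. The resulting violations are disjoint from those in Proposition 3.I. If the instance has a solution of length $\ell$, Lemma 2 gives $\alpha^*\ge\alpha+1/((\ell+1)P)$ for the combined system. The conclusion follows as in I.

III. We use a multiplication map of the kind that underlies the aperiodic tiles of Kari (1996). Take $p=1$ and two modes:

$$\text{reward }1:\quad z>\tfrac18,\ \ z'>2z;\qquad\qquad \text{reward }0:\quad z>\tfrac18,\ \ z'>z/3.$$

Let $\beta=\log_63$. A path of length $k$ and reward $G$ satisfies $1\ge z_k>6^G3^{-k}/8$. Hence $G\le\beta k+2$.

For the converse, consider the map on $[1/7,6/7)$ that doubles $z$ if $z<3/7$ and divides it by $3$ otherwise. It maps this interval into itself. If an orbit segment $z_0,\dots,z_k$ has $G$ doublings, then $6^G3^{-k}=z_k/z_0>1/6$, so $G>\beta k-1$. Multiplying $z_l$ by $(7/6)^{l/k}$ makes all inequalities strict and keeps the states in $(1/8,1]$. This gives a path with reward $G$.

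Proposition 3 with $C=2$ and Lemma 2 now give $\alpha^*=(m+\beta)/P$, for the numbers $m$ and $P$ of this mode system. By the Gelfond–Schneider theorem, a ratio of logarithms of integers greater than $1$ is rational or transcendental. Since $\log_63$ is irrational, $\alpha^*$ is transcendental. An eventually periodic disturbance makes $v_t$ eventually periodic, so its violation rate is rational. ∎

**Remark 1.** Theorem 1.I applies to plants that satisfy the assumptions of DAD-MPC. In the realization of (4), add an input $u_t$ to the first state equation, with $|u_t|\le\bar u$ and $\bar u>\|h\|_1-\theta$. The states reached after $n$ steps of $u_t=-\bar u$ form a robust controlled invariant subset of $\mathcal X$. It is nevertheless undecidable whether the controller $u_t=0$ meets the bounds without a safeguard.

**Remark 2.** Failure of either bound has a finite witness: a disturbance prefix for (3), and a horizon with $M_T/(T+n)>\alpha$ for (2). By Theorem 1, no sound and effectively searchable family of certificates can therefore cover all filters that satisfy a bound.

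For example, consider the pair $(x_t,\ \alpha t-\sum_{i\le t}v_i)$, whose second entry is the DAD-MPC counter up to an affine change. A robustly invariant set that contains $(\mathbf 0,0)$ and keeps this entry non-negative certifies (3). For each fixed description size, the existence of a semialgebraic set of this kind is decidable by Tarski's theorem. Hence some integer filter satisfies (3) for a rational $\alpha$ but has no such semialgebraic set.

**Remark 3.** The rate $\alpha^*$ is also the supremum of $\Pr(v_n=1)$ over all stationary disturbance processes with values in $\mathbb W$. Indeed, stationarity gives $T\Pr(v_n=1)\le M_T$. The periodic sequence in Lemma 2, with a uniformly random phase, gives probability at least $M_T/(T+n)$. Parts I and II of Theorem 1 thus extend to steady-state chance constraints that must hold for all such processes.

## 4. Verification with a Tolerance

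The excess rate in (16) tends to zero as the solution length grows. This section shows that a tolerance on $\alpha$ restores decidability, and determines the resulting complexity.

**Theorem 8.** Under Assumption 1, $\alpha^*$ can be computed to any prescribed accuracy. Given an integer filter, a rational $\alpha$ and $q\in\mathbb N_+$ in unary, the promise problem of distinguishing $\alpha^*\ge\alpha+1/q$ (yes) from $\alpha^*\le\alpha$ (no) is NP-complete.

*Proof.* To certify $M_T\ge M$, select $M$ times and one violated row of $F_xx\le f_x$ for each. It remains to check a rational system of strict and non-strict linear inequalities in the disturbances, which linear programming does in polynomial time. Enumerating the selections computes $M_T$, and Lemma 2 then approximates $\alpha^*$.

For $T=nq$, the bounds in (5) differ by less than $1/q$. Under the promise, the answer is yes exactly when $M_T/(T+n)>\alpha$. The problem is therefore in NP.

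For hardness we use the bounded PCP. It asks for a solution of length at most $J$, where $J$ is at most the number of pairs, and it is NP-complete (Garey and Johnson, 1979, problem SR11). Take $\beta=0$, and add the test $\sigma>10^{-JL-2}$ to (13).

In the proof of Lemma 7, the bound $\sigma<10^{-\ell L-1}$ now forces $\ell\le J$. The states (15) pass the new test whenever $\ell\le J$. Thus (16) holds with "solution" restricted to length at most $J$.

Choose $P=P_0$, $\alpha=m/P$ and $q=(J+1)P$. The number $N$ of labels is linear in the number of pairs, and $\rho\le3N^5+1$. Hence $P$, $q$ and the bit lengths of the taps are polynomially bounded, and the reduction runs in polynomial time. ∎

## 5. Conclusion

This work shows that average violation bounds, which can be enforced online, cannot in general be verified offline. The obstruction appears in a single FIR filter for all sufficiently small positive rational rates, and in two filters for all rational rates in $(0,1)$. Worst-case rates can be transcendental. For rational deadbeat systems, the finite-horizon bounds (5) still determine the rate to any tolerance.

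The filters constructed here have very large order, and $\alpha^\circ$ is very small. We have not determined whether one filter suffices for every rational $\alpha\in(0,1)$, or the smallest order at which undecidability begins.
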